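# On sufficiency of Kuhn–Tucker conditions and hidden convexity in locally Lipschitz multiobjective programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems in $\mathbb R^n$ with $r$ locally Lipschitz objectives and locally Lipschitz inequality constraints, under a compactness assumption and the nonsmooth Mangasarian–Fromovitz condition. For Clarke regular data, the Kuhn–Tucker conditions are sufficient and the feasible set is contractible if and only if the problem can be made convex outside an arbitrarily thin layer along the boundary of the attainable set. This is done by adding slack and idle variables, rescaling the objectives and changing variables. The change of variables is $C^\infty$ for weakly convex data. If the feasible set is compact and every Kuhn–Tucker point is the only minimizer of its weighted sum, then the scalar problem obtained by bounding $r-1$ objectives, with some constraint binding, is homeomorphic to a convex program, jointly in the decision and the bounds. The number $r-1$ cannot be lowered. In particular, a scalar problem with a compact feasible set and a single Kuhn–Tucker point is homeomorphic to the minimization of a convex function over a ball.

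*Mathematics Subject Classification:* 90C46, 90C29, 90C26.

*Keywords:* Kuhn–Tucker sufficient conditions, constraint qualification, hidden convexity, invexity, Clarke's generalized gradient.

## 1. Introduction

Kuhn–Tucker conditions are necessary for efficiency under constraint qualifications, and sufficient under generalized convexity. Luu [12] treats both directions for locally Lipschitz problems. He obtains positive multipliers from a constraint qualification (CQI) for the scalar problems $(P_s)$, in which one objective is minimized and the others are bounded. He proves sufficiency under pseudoconvexity and quasiconvexity [12, Theorem 5.4]. A nonlinear change of variables destroys such hypotheses but preserves sufficiency. One may therefore ask whether every problem with sufficient Kuhn–Tucker conditions is a convex problem written in other variables.

This idea lies behind the invex ("invariant convex") functions of Hanson [10] and Craven [4]. Ben-Israel–Mond [1], Martin [13] and Osuna-Gómez et al. [17] characterize sufficiency by invexity conditions. Their kernels are chosen separately for each pair of points and do not provide a change of variables; see also Zălinescu [22].

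Fatkhullin–He–Hu [6] assume a convexifying change of variables and derive global convergence from it. Zheng–Pai–Tang [23] add variables to the epigraph and map it onto a convex set, up to an auxiliary factor, by a diffeomorphism which preserves the cost. They deduce that the nondegenerate Clarke stationary points of several control problems are global minimizers.

The closest converse results known to us concern one smooth function without constraints. Grüne–Sontag–Wirth [8] transform a proper function with a single critical point into a quadratic by a homeomorphism, for $n\ne4,5$. Boumal–Criscitiello–Rebjock [2] obtain a diffeomorphism under the Polyak–Łojasiewicz inequality, after adding one variable if necessary. Wang–Ye [21] study convexity with respect to a connection.

Our aim is to prove converse theorems for nonsmooth constrained problems with any number of objectives, without second-order or growth conditions. We work in $\mathbb R^n$ with inequality constraints, under the compactness assumption (H1) and the constraint qualification (H2) stated below. The changes of variables are shown to exist; we give no algorithm for finding them.

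Section 2 contains the definitions. Section 3 identifies sufficiency with a constraint qualification and derives a normal form from it. Section 4 shows that a problem with sufficient Kuhn–Tucker conditions and a contractible feasible set is convexifiable, with added variables, up to any positive tolerance in the objective values. For regular data the converse holds too. Section 5 assumes a compact feasible set, a convex attainable set and a strict form of sufficiency. There we convexify the problems $(P_s)$ by a homeomorphism, with no tolerance and no idle variables, provided that $r=1$ or some constraint is binding.

## 2. Preliminaries

Let $f_1,\dots,f_r,g_1,\dots,g_m$ be locally Lipschitz functions on $\mathbb R^n$, and put $f=(f_1,\dots,f_r)$. Inequalities between vectors, strict or not, are componentwise. We write $\mathbf 1=(1,\dots,1)$, and $B^d$ for the closed unit ball of $\mathbb R^d$. Smooth means $C^\infty$. Our problem is
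$$
\text{(MP)}\qquad \min f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m .
$$
Its feasible set $M$ is assumed nonempty, and $I(x)=\{i: g_i(x)=0\}$. For $y\in\mathbb R^r$ put
$$
Q(y)=\{x\in M: f(x)\le y\}.
$$
The symbols $\partial f_k(x)$ and $f_k^0(x;v)$ denote Clarke's generalized gradient and directional derivative [3]. The following assumptions hold throughout.

**(H1)** Each $f_k$ is bounded below on $M$, and each $Q(y)$ is compact.

**(H2)** $0\notin \operatorname{co}\bigcup_{i\in I(x)}\partial g_i(x)$ for every $x\in M$.

The *attainable set* $Y=f(M)+\mathbb R^r_+$ is closed by (H1). Its interior is
$$
Y^\circ=\{y: f(x)<y\text{ for some }x\in M\}.
$$
This set is contractible: for fixed $y^0\in Y^\circ$, move $y$ linearly to $\max(y,y^0)$ and then to $y^0$.

We call $(x,\tau)$ a *Kuhn–Tucker pair*, and $x$ a *Kuhn–Tucker point*, if $x\in M$, $\tau\in\mathbb R^r_+\setminus\{0\}$, and for some $\lambda_i\ge0$,
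$$
0\in\sum_{k=1}^r\tau_k\partial f_k(x)+\sum_{i\in I(x)}\lambda_i\partial g_i(x). \tag{2.1}
$$
Put $\operatorname{supp}\tau=\{k:\tau_k>0\}$.

**Definition 2.1.** The Kuhn–Tucker conditions are *sufficient* if, for every Kuhn–Tucker pair $(x,\tau)$, no $x'\in M$ satisfies $f_k(x')<f_k(x)$ for all $k\in\operatorname{supp}\tau$. They are *strictly sufficient* if, for every such pair, no $x'\in M\setminus\{x\}$ satisfies $f_k(x')\le f_k(x)$ for all $k\in\operatorname{supp}\tau$.

Thus sufficiency means that $x$ is a weak minimizer of the objectives which have positive multipliers. For $r=1$ it means that every Kuhn–Tucker point is a global minimizer.

A locally Lipschitz function is *regular* if its one-sided directional derivatives exist and equal Clarke's. It is *weakly convex* if, near each point, it becomes convex when a multiple of $|\cdot|^2$ is added. Weakly convex functions are those which are locally maxima of compact families of $C^2$ functions [19, Theorem 10.33]. They are regular. They remain weakly convex under finite maxima, composition with smooth maps, and multiplication by nonnegative smooth functions.

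A vector $V$ is *ascending* for a locally Lipschitz function $G$ at $p$ if $\langle\zeta,V\rangle>0$ for all $\zeta\in\partial G(p)$. This condition is open in $(p,V)$ and convex in $V$, so ascending vectors can be patched by partitions of unity. On a compact set where a smooth field is ascending, $G$ increases along its orbits at a rate bounded away from zero.

Let $\Omega$ be an open subset of a Euclidean space, possibly a single point, with coordinate $y$. A subset of $\mathbb R^N\times\Omega$ is *proper over* $\Omega$ if its part over each compact set is compact. A map is *fibrewise* if it preserves $y$. A vector is *vertical* if its $y$-component is zero.

Besides elementary differential topology, we use three classical theorems.

**(T1)** A compact contractible smooth manifold of dimension $N\ge6$ with simply connected boundary is diffeomorphic to $B^N$ (Smale; see [15, §9]).

**(T2)** A closed smooth manifold homotopy equivalent to a sphere is homeomorphic to it (Smale, Freedman, Perelman; see [15], [7], [16]).

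**(T3)** A closed, connected, locally convex subset of a Euclidean space is convex (Tietze–Nakajima; see [20]).

## 3. Sufficiency as a constraint qualification

For $x\in Q(y)$ consider the condition
$$
0\notin\operatorname{co}\Big(\bigcup_{k:\,f_k(x)=y_k}\partial f_k(x)\ \cup\bigcup_{i\in I(x)}\partial g_i(x)\Big). \tag{3.1}
$$
It is the condition (CQI) of [12], written for the system which defines $Q(y)$.

**Lemma 3.1.** (i) *The Kuhn–Tucker conditions are sufficient if and only if (3.1) holds for all $y\in Y^\circ$ and $x\in Q(y)$.*

(ii) *If $y\in Y\setminus Y^\circ$ and $x\in Q(y)$, there is a Kuhn–Tucker pair $(x,\tau)$ with $f_k(x)=y_k$ for $k\in\operatorname{supp}\tau$.*

*Proof.* By (H2), condition (3.1) fails exactly when there is a pair $(x,\tau)$ as in (ii). For $y\in Y^\circ$, such a pair contradicts sufficiency.

Conversely, let $(x,\tau)$ and $x'$ violate sufficiency. Put $y_k=f_k(x)$ for $k\in\operatorname{supp}\tau$, and take $y_k>\max\{f_k(x),f_k(x')\}$ otherwise. Then $y\in Y^\circ$ and (3.1) fails. This proves (i).

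In (ii), the function $\max_{k,i}\{f_k-y_k,\,g_i\}$ is nonnegative on $\mathbb R^n$ and vanishes at $x$. Its generalized gradient at $x$ contains $0$, so (3.1) fails. □

For smooth data, the Mangasarian–Fromovitz condition preserves the topological type of a compact feasible set [9]. Smooth approximations of sets with Lipschitz boundary are studied in [5]. We need a parametric statement which also records the shape of the boundary in smooth coordinates.

**Proposition 3.2.** *Let $\Omega$ be contractible, and let $G$ be locally Lipschitz on $\mathbb R^N\times\Omega$. Assume that $A=\{G\le0\}$ is proper over $\Omega$ with nonempty fibres, and that $G$ has a vertical ascending vector at each point of $Z=\{G=0\}$.*

*Then there are a compact smooth $N$-manifold $W$ and a locally Lipschitz function $\psi:\partial W\times\Omega\to(0,\infty)$ with the following property. Let $\widehat W$ be $W$ with the collar $\partial W\times[0,\infty)$ attached. A fibrewise diffeomorphism of a neighbourhood of $A$ onto $\widehat W\times\Omega$ carries $A$ onto*
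$$
(W\times\Omega)\ \cup\ \{(\sigma,t,y):\sigma\in\partial W,\ 0\le t\le\psi(\sigma,y)\} \tag{3.2}
$$
*and carries $Z$ onto the graph of $\psi$. If $G$ is weakly convex, so is $-\psi$.*

*In particular, $(A,Z)$ is fibrewise homeomorphic to $(W,\partial W)\times\Omega$.*

*Proof.* Choose a smooth function $R$ with $A\subset\{|x|<R(y)\}$, and replace $G$ by $\max\{G,|x|-R(y)\}$. This changes neither $A$, nor $Z$, nor $G$ near $Z$. It makes $\{G\le1\}$ proper over $\Omega$.

Take a smooth vertical field $V_0$ which is ascending for $G$ on a neighbourhood of $Z$. By properness, this neighbourhood contains $\{|G|\le\delta(y)\}$ for some continuous $\delta:\Omega\to(0,1)$. Put
$$
O=\{|G|<\delta(y)\},\qquad \widehat A=\{G<\delta(y)\}.
$$
Multiply $V_0$ by a smooth function which is positive on $O$ and zero elsewhere. The resulting field has compact support in each fibre, so its flow is complete.

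Along each orbit in $O$, the function $G$ increases strictly from $-\delta(y)$ to $\delta(y)$. Indeed, its rate of increase is bounded away from zero on compact subsets of $O$. Hence each orbit in $O$ meets $Z$ once, at a time depending continuously on the initial point.

The flow is therefore a free and proper action of $\mathbb R$ on $O$. A smooth principal $\mathbb R$-bundle is trivial, so we may write $O=\Sigma\times\mathbb R$, with the flow translating the second coordinate $t$. In these coordinates $Z$ is the graph of a function $\psi$ on $\Sigma$. This function is locally Lipschitz, because $G$ is locally Lipschitz and increases in $t$ at a locally uniform rate. After shifting $t$ by a smooth function on $\Sigma$, we have $\psi>0$.

The projection $\Sigma\to\Omega$ is a submersion, since the flow is vertical. It is proper, since $\Sigma$ is fibrewise homeomorphic to $Z$. Thus the region between any two continuous graphs over $\Sigma$ is proper over $\Omega$, and hence closed. It follows that each set $\{t\ge c\}$ is closed in $\widehat A$. It also follows that, for $c\ge0$, the set
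$$
A_c=\widehat A\setminus\{t>c\}
$$
is a smooth manifold with boundary $\Sigma\times\{c\}$ and is proper over $\Omega$.

Choose a smooth linear lifting of the tangent vectors of $\Omega$ to $\Sigma$. Extend it to $\Sigma\times\mathbb R$ independently of $t$, with zero $t$-component. Patch it with the standard lifting to $\mathbb R^N\times\Omega$, using a cutoff equal to $1$ on $\{t\ge-1\}$ and supported in $\{t\ge-2\}$. We obtain a lifting to $\widehat A$ which is tangent to the boundary of every $A_c$. By properness, paths in $\Omega$ lift along their whole length.

Now transport along a smooth contraction of $\Omega$ to a point $y^0$, as in Ehresmann's theorem. This trivializes $\widehat A$. On $\{t\ge-1\}$ the transport acts only on the factor $\Sigma$. Taking for $W$ the fibre of $A_0$ over $y^0$, we obtain (3.2). Mapping each interval $[-1,\psi]$ affinely onto $[-1,0]$ gives the last assertion.

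Finally, let $G$ be weakly convex. Use local coordinates $u=(\sigma,y)$. For nearby points $u_0,u_1$ and $\lambda\in[0,1]$, put
$$
u_\lambda=(1-\lambda)u_0+\lambda u_1,\qquad t_\lambda=(1-\lambda)\psi(u_0)+\lambda\psi(u_1).
$$
Since $\psi$ is locally Lipschitz, weak convexity gives $G(u_\lambda,t_\lambda)\le C\lambda(1-\lambda)|u_1-u_0|^2$. If $G$ increases in $t$ at rate at least $c>0$ near these points, then
$$
\psi(u_\lambda)\ge t_\lambda-\frac Cc\,\lambda(1-\lambda)|u_1-u_0|^2 .
$$
Hence $-\psi$ is weakly convex. □

The corners of $A$ may change from fibre to fibre, so in general no diffeomorphism makes $A$ a product. We can, however, compress all corners into a thin layer along a strictly convex hypersurface.

**Proposition 3.3.** *In Proposition 3.2, assume that $W$ is diffeomorphic to $B^N$.*

(i) *There is a fibrewise locally bi-Lipschitz homeomorphism of $A$ onto $B^N\times\Omega$.*

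(ii) *Suppose also that $G$ is weakly convex, and that $\Omega$ is convex and contained in $\{y>a\mathbf 1\}$ for some $a\in\mathbb R$. Then a fibrewise diffeomorphism of a neighbourhood of $A$ onto $\mathbb R^N\times\Omega$ carries $A$ onto a convex set.*

*Proof.* By uniqueness of collars, we may identify $\widehat W$ with $\mathbb R^N$ so that $W=B^N$ and $(\sigma,t)=e^t\sigma$ for $t\ge0$. Then
$$
A=\{(z,y):|z|\le e^{\psi(z/|z|,y)}\},
$$
with the points $z=0$ included. The map $(z,y)\mapsto(e^{-\psi(z/|z|,y)}z,\,y)$ proves (i).

For (ii), put $q(y)=\sum_k\sqrt{y_k-a}$. This function is positive and has negative definite Hessian. Choose smooth functions $\alpha,\beta$ on $\mathbb R$ with $\alpha'\ge0$, $\beta'>0$ and
$$
\alpha(t)=\beta(t)=e^{2t}\quad(t\le-1),\qquad \alpha(t)=1,\quad \beta(t)=1+t\quad(t\ge0).
$$
For any smooth $\eta:\Omega\to(0,\infty)$, the formula
$$
(e^t\sigma,y)\longmapsto\Big(\sqrt{q(y)\alpha(t)+\eta(y)\beta(t)}\ \sigma,\ y\Big)
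$$
defines a diffeomorphism of $\mathbb R^N\times\Omega$. Near $z=0$ it is multiplication by $\sqrt{q+\eta}$. The image $K$ of $A$ contains $\{|z|^2\le q(y)\}$. For $z\neq0$ it is described by
$$
\Gamma(z,y):=|z|^2-q(y)+\eta(y)h(z,y)\le0,\qquad h(z,y)=-1-\psi(z/|z|,y).
$$
The function $h$ is weakly convex on $\{z\ne0\}$.

We now choose $\eta$. Let $(\theta_j)_{j\ge1}$ be a locally finite smooth partition of unity on $\Omega$ with compact supports. Put
$$
\Lambda_j=\{(z,y):y\in\operatorname{supp}\theta_j,\ \ q(y)\le|z|^2\le q(y)+1\}.
$$
By compactness, there is $C_j>0$ such that $\theta_jh+C_j|\cdot|^2$ is convex near each point of $\Lambda_j$. There is also $c_j>0$ such that the Hessian of $|z|^2-q(y)$ is at least $2c_j$ times the identity on $\Lambda_j$. Choose $\eta_j>0$ with
$$
\eta_jC_j<2^{-j}c_j,\qquad \eta_j(1+\psi)\le1\ \text{ over }\operatorname{supp}\theta_j,
$$
and put $\eta=\sum_j\eta_j\theta_j$.

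Suppose that $\Gamma(z,y)=0$, and let $J$ be the finite set of indices with $y\in\operatorname{supp}\theta_j$. Then $(z,y)\in\Lambda_j$ for all $j\in J$, and
$$
C:=\sum_{j\in J}\eta_jC_j<\max_{j\in J}c_j .
$$
Near $(z,y)$ we have
$$
\Gamma=\big(|z|^2-q-C|\cdot|^2\big)+\sum_{j\in J}\eta_j\big(\theta_jh+C_j|\cdot|^2\big),
$$
which is a sum of convex functions. All other points of $K$ are interior points. Hence $K$ is locally convex.

For a closed segment $S\subset\Omega$, the set $K\cap(\mathbb R^N\times S)$ is compact and locally convex. It is connected, since its fibres are star-shaped about $0$. By (T3) it is convex. Therefore $K$ is convex. □

## 4. Sufficiency and convexity of the relaxed problem

Fix an integer $d\ge1$ with $n+d\ge6$. For $n\ge5$ one may take $d=1$. For an open set $U\subset Y^\circ$, consider the problem of minimizing the vector $y$ over
$$
E(U)=\{(x,w,y): x\in M,\ \ w\in B^d,\ \ y\in U,\ \ f(x)\le y\}.
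$$
Here $y$ is the usual vector of slack variables. The variable $w$ is *idle*: it enters neither $f$ nor $g$.

If $U\supset Y^\circ+\varepsilon\mathbf 1$, then $E(U)$ contains $(x,w,y)$ whenever $x\in M$, $w\in B^d$ and $y>f(x)+\varepsilon\mathbf 1$. So this problem reproduces (MP) with tolerance $\varepsilon$. If $U=Y^\circ$, it also contains $(x,w,f(x))$ for every feasible $x$ which is not a weak minimizer.

We say that (MP) is *convexifiable over* $U$ if there is a locally bi-Lipschitz homeomorphism
$$
(x,w,y)\longmapsto\big(\Phi(x,w,y),\,\varphi(y_1),\dots,\varphi(y_r)\big) \tag{4.1}
$$
of $E(U)$ onto a convex subset of $\mathbb R^{n+d}\times\mathbb R^r$, where $\varphi(t)=t$ or $\varphi(t)=e^{pt}$ with $p>0$. In the new variables, one minimizes $r$ linear functions over a convex set. We say *smoothly convexifiable* if (4.1) is the restriction of a smooth diffeomorphism between open sets. For $r=1$ and $\varphi(t)=t$, this is a convex lifting of the kind used in [23].

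**Lemma 4.1.** *Let the Kuhn–Tucker conditions be sufficient, and let $y\in Y^\circ$. Then $Q(y)$ is a compact topological $n$-manifold with boundary. It is contractible if and only if $M$ is.*

*Proof.* By Lemma 3.1, Proposition 3.2 applies over $Y^\circ$ to $G(x,y)=\max_{k,i}\{f_k(x)-y_k,\,g_i(x)\}$. It gives homeomorphisms $\Theta_y:Q(y)\to W$, jointly continuous in $(x,y)$.

The restrictions of $\Theta_{y+t\mathbf 1}$ to $Q(y)$, for $0\le t\le c$, form a homotopy which starts at a homeomorphism. Hence each inclusion $Q(y)\subset Q(y+c\mathbf 1)$ is a homotopy equivalence. Every compact subset of $M$ lies in the relative interior of some $Q(y+c\mathbf 1)$. Thus $M$ is a manifold with boundary and has the same homotopy groups as $Q(y)$. Whitehead's theorem completes the proof. □

**Theorem 4.2.** *Under (H1) and (H2), consider the following statements.*

(a) *The Kuhn–Tucker conditions are sufficient, and $M$ is contractible.*

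(b) *For every $\varepsilon>0$, Problem (MP) is convexifiable over an open set $U$ with $Y^\circ+\varepsilon\mathbf 1\subset U\subset Y^\circ$.*

*Then* (a) *implies* (b). *If all $f_k$ and $g_i$ are regular,* (a) *and* (b) *are equivalent. If they are weakly convex, the convexification in* (b) *can be chosen smooth.*

*Proof.* Assume (a). We first convexify the values, by a variant of the power transformation of Li [11]. Put
$$
p=\frac{\log(r+1)}{\varepsilon},\qquad e(y)=(e^{py_1},\dots,e^{py_r}),\qquad \Omega=(r+1)\operatorname{co}e(Y^\circ).
$$
The set $\Omega$ is open and convex, lies in the positive orthant, and contains $e(Y^\circ+\varepsilon\mathbf 1)$.

By Carathéodory's theorem, each $u\in\Omega$ has the form $(r+1)\sum_{j=0}^r\lambda_je(y^j)$, with $y^j\in Y^\circ$ and convex weights $\lambda_j$. Some weight is at least $1/(r+1)$, so $u\ge e(y^j)$ for that $j$. Hence $u\in e(Y^\circ)$. Thus $U=e^{-1}(\Omega)$ satisfies the inclusions in (b).

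On $\mathbb R^{n+d}\times\Omega$ define
$$
G(x,w,u)=\max_{k,i}\big\{f_k(x)-p^{-1}\log u_k,\ \ g_i(x),\ \ |w|^2-1\big\}. \tag{4.2}
$$
The set $\{G\le0\}$ is $E(U)$ in the coordinates $u=e(y)$. By (H1) it is proper over $\Omega$. At a zero of $G$, condition (3.1) gives $v\in\mathbb R^n$ which is ascending for all active $f_k$ and $g_i$. Then the vertical vector $(v,w,0)$ is ascending for $G$. So Proposition 3.2 applies, and its manifold $W$ is homeomorphic to $Q(y)\times B^d$ for $y\in U$.

By Lemma 4.1, $P=Q(y)\times B^{d-1}$ is a compact contractible manifold of dimension at least five. Its boundary is connected, by Lefschetz duality. The boundary of $W\cong P\times[0,1]$ consists of two copies of $P$ joined by $\partial P\times[0,1]$. By van Kampen's theorem it is simply connected. Hence $W$ is diffeomorphic to $B^{n+d}$ by (T1).

Proposition 3.3(i) now gives (b). For weakly convex data, $G$ is weakly convex, and Proposition 3.3(ii) gives a smooth convexification.

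Conversely, assume (b) and regularity. Suppose that the Kuhn–Tucker conditions are not sufficient. As in Lemma 3.1, there are $y\in Y^\circ$ and a Kuhn–Tucker pair $(x,\tau)$ with $x\in Q(y)$ and $f_k(x)=y_k$ for $k\in\operatorname{supp}\tau$.

Choose $\varepsilon$ so small that $y\in Y^\circ+\varepsilon\mathbf 1\subset U$, and take $y'\in U$ with $y'<y$. In the convex image of $E(U)$, join the image of $(x,0,y)$ by a segment to the image of a point over $y'$. Pulling this segment back gives a Lipschitz curve $x(t)\in M$ with
$$
x(0)=x,\qquad f(x(t))\le y-ct\mathbf 1
$$
for small $t\ge0$ and some $c>0$. Let $v$ be a cluster point of $(x(t)-x)/t$ as $t\downarrow0$. By regularity,
$$
f_k^0(x;v)\le-c\quad(k\in\operatorname{supp}\tau),\qquad g_i^0(x;v)\le0\quad(i\in I(x)).
$$
This contradicts (2.1), so the Kuhn–Tucker conditions are sufficient.

Finally, for $y\in U$ the set $Q(y)\times B^d$ is homeomorphic to a section of a convex set. Hence $Q(y)$ is contractible, and so is $M$ by Lemma 4.1. □

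Contractibility is automatic when $M$ is convex, in particular for unconstrained problems. The tolerance and the rescaling can be omitted when Kuhn–Tucker points solve weighted problems.

**Corollary 4.3.** *Assume that $M$ is contractible and that*

(S) *for every Kuhn–Tucker pair $(x,\tau)$, there is $\tau'\in\mathbb R^r_+\setminus\{0\}$ with $\operatorname{supp}\tau'\subset\operatorname{supp}\tau$ such that $x$ minimizes $\langle\tau',f\rangle$ over $M$.*

*Then (MP) is convexifiable over $Y^\circ$ with $\varphi(t)=t$, and smoothly so for weakly convex data. For regular data, such a convexification exists only if $M$ is contractible and* (S) *holds.*

*Proof.* We show that (S) holds if and only if the Kuhn–Tucker conditions are sufficient and $Y$ is convex.

Clearly (S) implies sufficiency. Let $y\in\partial Y$ and $x\in Q(y)$. Lemma 3.1(ii) and (S) give $\tau'$ with
$$
\langle\tau',y\rangle=\langle\tau',f(x)\rangle=\min_{y'\in Y}\langle\tau',y'\rangle .
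$$
So the closed set $Y$, whose interior is nonempty, has a supporting hyperplane at each boundary point. Hence it is convex.

Conversely, assume sufficiency and convexity of $Y$. Given a Kuhn–Tucker pair $(x,\tau)$, put $y_k=f_k(x)$ for $k\in\operatorname{supp}\tau$ and $y_k=f_k(x)+1$ otherwise. Then $y\in Y\setminus Y^\circ$. Take $\tau'\neq0$ such that $\langle\tau',\cdot\rangle$ attains its minimum over $Y$ at $y$. Then $\tau'\ge0$ and $\langle\tau',y\rangle\le\langle\tau',f(x)\rangle$. Thus $\tau'$ vanishes outside $\operatorname{supp}\tau$, and (S) follows.

Now repeat the proof of Theorem 4.2 with $\Omega=Y^\circ$ and with $y_k$ in place of $p^{-1}\log u_k$ in (4.2). For the converse, Theorem 4.2 gives (a). Moreover $Y^\circ$ is a projection of a convex set, so its closure $Y$ is convex. □

When $Y$ is not convex, the tolerance can still be removed by allowing idle variables in a Banach space. The objectives then become pseudoconvex, which is the kind of hypothesis made in [12, Theorem 5.4].

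**Theorem 4.4.** *Assume statement* (a) *of Theorem 4.2. Let $b\in\mathbb R$ be such that $U=\{y\in Y^\circ:y<b\mathbf 1\}$ is nonempty. Then there are a Banach space $X$, an open convex set $K\subset X\times\mathbb R^r$, and a locally bi-Lipschitz homeomorphism of $E(U)\times X$ onto $B^{n+d}\times K$ with the following property. Each objective $y_k$ becomes a $C^1$ function $F_k$ on $K$, and*
$$
F_k(z')<F_k(z)\iff\langle\nabla F_k(z),z'-z\rangle<0\qquad(z,z'\in K). \tag{4.3}
$$

*Proof.* Apply the argument of Theorem 4.2 over the contractible set $Y^\circ$, without rescaling. Proposition 3.3(i) identifies $E(U)$ with $B^{n+d}\times U$. It remains to transform $U\times X$.

Choose $a<\min_k\inf_Mf_k$, and let $X=C^1([a,b])^r$. For $\pi\in X$ and $y\in[a,b]^r$, put $\ell_y(\pi)=\sum_k\pi_k(y_k)$. Define open convex sets
$$
\Pi=\{\pi:\ \pi_k'>0\text{ for all }k,\ \ \ell_c(\pi)<0\text{ for all }c\in[a,b]^r\setminus Y^\circ\},
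$$
$$
\Pi_y=\{\pi\in\Pi:\ell_y(\pi)>0\}.
$$

For $y\in(a,b)^r$, the set $\Pi_y$ is nonempty exactly when $y\in U$. Necessity is clear. For $y\in U$, take $\delta>0$ with $y-\delta\mathbf 1\in Y^\circ$. Every $c\notin Y^\circ$ has a coordinate $c_k<y_k-\delta$. So $\Pi_y$ contains any $\pi$ with
$$
\pi_k'>0,\qquad \pi_k(y_k-\delta)=-r,\qquad 0<\pi_k(y_k)<\pi_k(b)<1\qquad(k=1,\dots,r).
$$

A partition of unity gives a smooth selection $\bar\pi(y)\in\Pi_y$ on $U$. Let $\mu(y,\cdot)$ be the Minkowski functional of $\Pi_y-\bar\pi(y)$. It is the maximum of the Minkowski functional of $\Pi-\bar\pi(y)$ and of $-\ell_y(\cdot)/\ell_y(\bar\pi(y))$. Both are locally Lipschitz jointly in their two arguments. Hence
$$
(y,\xi)\longmapsto\Big(y,\ \bar\pi(y)+\frac{\xi}{1+\mu(y,\xi)}\Big)
$$
is a locally bi-Lipschitz homeomorphism of $U\times X$ onto $\{(y,\pi):y\in U,\ \pi\in\Pi_y\}$.

The substitution $u_k=\pi_k(y_k)$ is a $C^1$ diffeomorphism of the latter set onto the open convex set
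$$
K=\Big\{(\pi,u):\ \pi\in\Pi,\ \ \pi_k(a)<u_k<\pi_k(b)\text{ for all }k,\ \ \sum_ku_k>0\Big\}.
$$
Here $F_k(\pi,u)=\pi_k^{-1}(u_k)$. If $F_k(z)=t$, then the linear functional $(\pi,u)\mapsto u_k-\pi_k(t)$ vanishes at $z$, and on $K$ it is negative exactly where $F_k<t$. By implicit differentiation, $\nabla F_k(z)$ is a positive multiple of this functional. This proves (4.3). □

**Remark 4.5.** In this generality, the boundary of $Y$ must be left out. Let $T\subset\mathbb R^2$ consist of three segments issuing from $0$ in different directions, and minimize $f=\operatorname{dist}(\cdot,T)$ without constraints. Since $f(\lambda x)\ge\lambda f(x)$ for $\lambda\ge1$, we have $\langle\zeta,x\rangle\ge f(x)$ for $\zeta\in\partial f(x)$. So the Kuhn–Tucker conditions are sufficient. But the optimal fibre $T\times B^d$ is not homeomorphic to a convex set.

The idle variable cannot always be omitted either. Take $f=0$, and let $M\subset\mathbb R^4$ be Mazur's compact contractible manifold, whose boundary is not simply connected [14].

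## 5. Convexity of the scalar problems $(P_s)$

Both obstacles in Remark 4.5 disappear under strict sufficiency. Moreover, one objective then needs no slack variable.

Fix $s\in\{1,\dots,r\}$. Let $f^s$ be the vector of the other $r-1$ objectives, and put $Y_s=f^s(M)+\mathbb R_+^{r-1}$. For $y\in Y_s$ consider
$$
(P_s(y))\qquad\min f_s(x)\quad\text{subject to}\quad x\in D_y:=\{x\in M:f^s(x)\le y\}.
$$
For $r=1$ the parameter $y$ is absent, and this problem is (MP).

**Theorem 5.1.** *Let $M$ be compact and let (H2) hold. Assume that the Kuhn–Tucker conditions are strictly sufficient and that $Y$ is convex. If $r\ge2$, let $b\in\operatorname{int}Y_s$ be such that some constraint of $(P_s(b))$ is active at its solution. Put*
$$
D=\{(x,y):x\in M,\ f^s(x)\le y\le b\},
$$
*with $D=M$ if $r=1$. Then there are a compact convex set $K\subset\mathbb R^n\times\mathbb R^{r-1}$, a continuous convex function $F:K\to\mathbb R$, and a fibrewise homeomorphism $H:D\to K$ such that*
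$$
f_s(x)=F(H(x,y))\qquad\text{for all }(x,y)\in D .
$$
*The fibres of $K$ are Euclidean balls or single points.*

*Proof.* Put $\Omega=\operatorname{int}Y_s$ and
$$
G(x,y)=\max_{k\ne s,\ i}\{f_k(x)-y_k,\ g_i(x)\}.
$$
Let $A=\{G\le0\}$ and $Z=\{G=0\}$, both taken over $\Omega$. The problem with objectives $f^s$ inherits strict sufficiency. By Lemma 3.1, or by (H2) if $r=1$, Proposition 3.2 applies. Thus
$$
(A,Z)\cong(W,\partial W)\times\Omega\quad\text{fibrewise}. \tag{5.1}
$$

*Step 1: the solutions.* If $y\in\partial Y_s$, then $D_y$ is a single point, by Lemma 3.1(ii) and strict sufficiency.

For $(x,y)\in A$, let $C(x,y)$ be the convex hull of $\partial f_s(x)$ and of the generalized gradients of the active constraints of $(P_s(y))$. Every solution $x$ satisfies $0\in C(x,y)$, because it minimizes $\max\{f_s-f_s(x),\,G(\cdot,y)\}$ over $\mathbb R^n$.

Conversely, let $0\in C(x,y)$. By (H2) there is a Kuhn–Tucker pair $(x,\tau)$ whose support consists of active indices and possibly $s$. By strict sufficiency, $x$ is the only point $x'\in D_y$ with $f_s(x')\le f_s(x)$.

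Hence $(P_s(y))$ has a unique solution $\hat x(y)$ for each $y\in Y_s$. Denote the graph of $\hat x$ by $\Xi$. We have shown that
$$
0\notin C(x,y)\qquad\text{for }(x,y)\in A\setminus\Xi. \tag{5.2}
$$

The optimal value $v(y)$ is convex, because its epigraph is $Y$. It is continuous on $\Omega$ by (5.1). It is continuous at points of $\partial Y_s$, because the sets $D_y$ shrink to a point there. By compactness and uniqueness, if $x_j\in D_{y_j}$ and $y_j\to y$, then
$$
x_j\to\hat x(y)\iff f_s(x_j)\to v(y). \tag{5.3}
$$
In particular, $\hat x$ is continuous.

*Step 2: the boundary values determine the problem.* By (5.2), there is a smooth vertical field on a neighbourhood of $A\setminus\Xi$ which is ascending for $f_s$ everywhere, and for $G$ at the points of $Z\setminus\Xi$.

While the forward orbit of $(x,y)\in A\setminus\Xi$ stays in $A$, it lies in the compact set $\{x'\in D_y:f_s(x')\ge f_s(x)\}$. This set does not contain $\hat x(y)$, so $f_s$ increases there at a uniform rate. The orbit therefore reaches $Z$. Let $\pi(x,y)$ be its first point on $Z$. The map $\pi$ is continuous, because $G$ changes sign strictly at that point.

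The backward orbit of a point of $Z\setminus\Xi$ enters $\{G<0\}$ and cannot return to $Z$. By the same compactness argument, $f_s$ decreases along it to $v(y)$. Consequently $(\pi,f_s)$ is a homeomorphism
$$
A\setminus\Xi\ \longrightarrow\ \big\{((x,y),t):(x,y)\in Z\setminus\Xi,\ \ v(y)<t\le f_s(x)\big\}. \tag{5.4}
$$

We deduce that $\partial W$ is a sphere. Fix $y\in\Omega$. Pushing $t$ down to $v(y)$ in (5.4) contracts $D_y$ to $\hat x=\hat x(y)$, continuously by (5.3). Hence its boundary $Z_y$ has the homology of $S^{n-1}$. This settles the cases $n\le2$.

Let $n\ge3$. Deleting one point from the manifold $D_y$ leaves it simply connected. By (5.4), the set $Z_y\setminus\{\hat x\}$ is a deformation retract of $D_y\setminus\{\hat x\}$, so it is simply connected. Since $\dim Z_y\ge2$, the manifold $Z_y$ is simply connected too. Thus it is a homotopy sphere, and by (T2),
$$
\partial W\ \text{is homeomorphic to}\ S^{n-1}. \tag{5.5}
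$$

*Step 3: a convex problem with the same boundary values.* Let $r\ge2$. Put $\Delta=\{y\in Y_s:y\le b\}$ and $\Delta'=\Delta\cap\Omega$. Both sets are convex, and $\Delta$ is compact.

For every $y\in\Delta'$, the point $\hat x(y)$ lies on $Z_y$. Otherwise it is an unconstrained local minimizer of $f_s$, and hence minimizes $f_s$ over $M$. It then solves $(P_s(b))$ with no active constraint, contrary to the hypothesis.

For a constant $c>\max_\Delta|y|^2$, put
$$
\rho(y)=\sqrt{\operatorname{dist}(y,\partial Y_s)\,(c-|y|^2)} .
$$
This function is continuous and concave on $\Delta$. It is positive and strictly concave on $\Delta'$, and zero on $\Delta\setminus\Delta'$. Fix a unit vector $e\in\mathbb R^n$ and put $B=e+B^n$, so that $0\in\partial B$.

For $r=1$, let $\Delta=\Delta'$ be a single point and $\rho=1$. Take the same $B$ if $\hat x\in\partial M$, and take $B=B^n$ otherwise.

In all cases define the compact sets
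$$
K=\{(z,y):y\in\Delta,\ z\in\rho(y)B\},
$$
$$
\Sigma=\{(z,y):y\in\Delta,\ z\in\rho(y)\,\partial B\ \text{ or }\ z=0\}.
$$
The set $K$ is convex, since $0\in B$ and $\rho$ is concave. Clearly $K=\operatorname{co}\Sigma$.

Every $(z,y)\in\Sigma$ with $z\ne0$ is an extreme point of $K$. Indeed, suppose it is the midpoint of a short segment in $K$. The coordinate $y$ cannot be constant on this segment, since balls are strictly convex. Strict concavity then gives $z\in\rho'B$ with $\rho'<\rho(y)$. But $\rho'B\setminus\{0\}$ lies in the interior of $\rho(y)B$, a contradiction.

By (5.1) and (5.5), there is a fibrewise homeomorphism $\theta$ over $\Delta'$ which maps each $Z_y$ onto $\rho(y)\partial B$. When $0\in\partial B$, we can arrange that it sends $\hat x(y)$ to $0$. To do this, compose it with a continuous family of orthogonal maps about the centres of the spheres. Such a family exists because $O(n)\to S^{n-1}$ is a fibre bundle and $\Delta'$ is contractible.

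Define $\omega:\Sigma\to\mathbb R$ by
$$
\omega(0,y)=v(y),\qquad \omega(\theta(x,y))=f_s(x).
$$
This function is continuous. Over $\Delta\setminus\Delta'$, continuity follows again because the sets $D_y$ shrink to a point. Also $\omega(z,y)>v(y)$ for $z\ne0$. Let $F$ be the convex envelope of $\omega$:
$$
F(z,y)=\min\{t:(z,y,t)\in\operatorname{co}(\operatorname{graph}\omega)\}.
$$
It is convex and lower semicontinuous on $K$, since this convex hull is compact.

Convexity of $v$ gives $F(z,y)\ge v(y)$. The inequality is strict for $z\ne0$, because every convex representation of $(z,y)$ then uses a point of $\Sigma$ whose first coordinate is nonzero. Together with the extreme point property, this gives
$$
F=\omega\ \text{ on }\Sigma,\qquad F(z,y)=v(y)\iff z=0. \tag{5.6}
$$

We check that $F$ is upper semicontinuous. Near a point of $K\setminus\Sigma$, the set $K$ coincides with a polyhedron, so this follows from [18, Theorem 10.2].

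For points of $\Sigma$, write each point of $K$ as $(\lambda z',y)$ with $\lambda\in[0,1]$ and $z'\in\rho(y)\partial B$. Then
$$
F(\lambda z',y)\le(1-\lambda)v(y)+\lambda\,\omega(z',y).
$$
Let a sequence of such points converge to $(\bar z,\bar y)\in\Sigma$. Pass to a subsequence along which $\lambda$ and $z'$ converge. If $\bar z\ne0$, then $\lambda\to1$ and $z'\to\bar z$. If $\bar z=0$, then $\lambda\to0$ or $z'\to0$. In every case the right-hand side tends to $\omega(\bar z,\bar y)=F(\bar z,\bar y)$. Thus $F$ is continuous.

*Step 4: the homeomorphism.* Let $z'\in\rho(y)\partial B$ be nonzero. By convexity and (5.6), the function $F$ increases strictly from $v(y)$ to $\omega(z',y)$ along the segment from $(0,y)$ to $(z',y)$.

For $(x,y)\in D\setminus\Xi$, let $H(x,y)$ be the unique point of the segment from $(0,y)$ to $\theta(\pi(x,y))$ at which $F$ equals $f_s(x)$. Put $H(\hat x(y),y)=(0,y)$. By (5.4), $H$ is a fibrewise bijection of $D$ onto $K$, and $F\circ H=f_s$.

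Outside $\Xi$, the map $H$ is continuous by the continuity of $\pi$, $\theta$ and $F$ and the uniqueness in its definition. If $(x_j,y_j)\to(\hat x(y),y)$, then every cluster point $(z,y)$ of $H(x_j,y_j)$ satisfies $F(z,y)=v(y)$. So $z=0$ by (5.6). Hence $H$ is a continuous bijection between compact sets, and is a homeomorphism. □

Strict sufficiency and convexity of $Y$ both hold if, for every Kuhn–Tucker pair $(x,\tau)$, the point $x$ is the only minimizer of $\langle\tau,f\rangle$ over $M$. Convexity of $Y$ follows in this case from the proof of Corollary 4.3.

The condition on $b$ holds for every $b\in\operatorname{int}Y_s$ if some $g_i$ is active at the minimizer of $f_s$ over $M$. It also holds for the problems $(P_s)$ of [12], where $b=f^s(\bar x)$ and $\bar x$ is a Pareto minimizer satisfying (CQI). Indeed, (CQI) provides a direction of strict descent at $\bar x$ for $f^s$ and the active constraints, so $b\in\operatorname{int}Y_s$. Moreover, $\bar x$ solves $(P_s(b))$ with all bounds active.

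**Corollary 5.2.** *Let $r=1$, let $M$ be compact, and let (H2) hold. If (MP) has exactly one Kuhn–Tucker point, then $f=F\circ H$ on $M$, where $H:M\to B^n$ is a homeomorphism and $F$ is continuous and convex.*

*Proof.* By (H2), every minimizer is a Kuhn–Tucker point. So the Kuhn–Tucker conditions are strictly sufficient. The set $Y$ is a half-line, and Theorem 5.1 applies. □

**Corollary 5.3.** *For $r=2$, Theorem 5.1 holds without convexity of $Y$ if $f_s$ is replaced in the conclusion by $\varphi\circ f_s$, for a suitable increasing homeomorphism $\varphi$ of $\mathbb R$.*

*Proof.* Convexity of $Y$ was used only to make $Y_s$ and $v$ convex in Step 3. Here $Y_s$ is a half-line.

Suppose that $v(y)=v(y')$ with $y<y'$. Then $\hat x(y')=\hat x(y)$, and the bound $y'$ is inactive there. This point is therefore a Kuhn–Tucker point for $f_s$ alone, and it minimizes $f_s$ over $M$. Hence the continuous function $v$ decreases strictly up to some $y^*$ and is constant afterwards.

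Choose $\varphi$ with $\varphi(v(y))=-\min\{y,y^*\}$. This function of $y$ is convex, so Steps 3 and 4 apply to $\varphi\circ f_s$. □

Our last result shows that the number $r-1$ of bounded objectives in Theorem 5.1 is the least possible.

**Proposition 5.4.** *For every $r\ge2$, there is a problem satisfying the hypotheses of Theorem 5.1 for all $s$ and all $b\in\operatorname{int}Y_s$, with the following property. Suppose that at most $r-2$ objectives are replaced by slack variables, and that finitely many idle variables are added. Then no homeomorphism of the feasible set onto a convex subset of a Euclidean space makes all the remaining objectives convex.*

*Proof.* Let $h:\mathbb R\to\mathbb R$ have Lipschitz constant at most $1/(2r)$ and be monotone on no interval. Such a function is obtained by integrating $\pm1/(2r)$, with each sign taken on a set which meets every interval in positive measure. Let $M=[0,1]^2$, described by its four linear inequalities, and put
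$$
f_k(x)=x_1+x_2+k\,h(x_2),\qquad k=1,\dots,r .
$$
Both components of every element of $\partial f_k(x)$ are positive. Hence $0$ is the only Kuhn–Tucker point and the only minimizer of each $f_k$. Also $Y=f(0)+\mathbb R^r_+$. So the hypotheses of Theorem 5.1 hold.

Suppose that $f_j$ and $f_k$, with $j<k$, become convex functions $F_j$ and $F_k$. The enlarged feasible set has nonempty interior. By invariance of domain, the image $O$ of this interior is open in the affine hull of the convex set.

The function $h$ has a local maximum in every interval. Otherwise it would be quasiconvex on that interval, and hence monotone on a subinterval. Since $f_k-f_j=(k-j)h(x_2)$, the local maximum points of $F_k-F_j$ are dense in $O$. At each such point $z$ we have $\partial F_k(z)\subset\partial F_j(z)$.

Subdifferentials of convex functions are locally bounded and have closed graphs. It follows that $\nabla F_k=\nabla F_j$ wherever both gradients exist in $O$, hence almost everywhere. The locally Lipschitz function $F_k-F_j$ is therefore locally constant. This makes $h$ constant on an interval, a contradiction. □
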